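\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Margin and compression properties of the problems solved by the random projection classification method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random projection classification method projects the data on $n$ random lines and keeps the best threshold on the best line. Its generalization gap depends on $\ln n$ rather than on the dimension, so it is attractive whenever a moderate $n$ gives a small error. We ask which classification problems have this property. A large margin is known to be sufficient, and we prove a converse. If one direction in $n$ has error below $\alpha$, then after contracting $O(\ln n)$ directions, at a cost in volume polynomial in $n$, all but a fraction $3\alpha$ of the data have margin at least of order $1/\sqrt{\ln n}$. This condition in turn implies that polynomially many projections suffice. We also show that every such problem can be compressed with no loss of accuracy: the span of $O(\ln n)$ random directions is likely to contain a direction with error below $\alpha$. This follows from a phase transition for the probability that a random subspace meets a given set, which was known for convex cones and which we prove for all Borel sets. No assumption is made on the data, no constant depends on the dimension, and the orders in $n$ are optimal.
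\end{abstract}

\section{Introduction}
Suppose that the points of a high-dimensional dataset carry one of two labels. Coupkova and Boutin \cite{CB} study a very simple way to classify them, called \emph{thresholding after random projection}. The features are extended by all monomials of order up to $k$, the extended data is projected on $n$ random lines, and the line and threshold with the smallest training error are kept. They prove that the generalization gap on $N$ samples is $O(\sqrt{\ln(n)/N})$, whatever the dimension and the order $k$.

This guarantee is useful only if one of the $n$ lines is a good one. The general estimate of the required $n$ in \cite{CB} is superexponential in the extended dimension, whereas a handful of projections is enough for two distant Gaussians. It is therefore natural to reverse the point of view: \emph{if the method succeeds with $n$ projections, what must the data look like?} Two reasons for success come to mind. The classes may be separated by a large margin. Alternatively, the margin may be tiny, but the delicate part of the problem may lie in so few dimensions that random search can explore them.

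In the first part of this paper, we show that there is no third reason. Theorem \ref{main} states that if a random direction has error below $\alpha$ with probability at least $1/n$, then there are a point $c$, a unit vector $v$ and a linear contraction $A$ with $\det A\ge n^{-C}$ such that
\[
 y\,v\cdot A(x-c)>\frac{\|A(x-c)\|}{C\sqrt{\ln n}}
\]
for all but a fraction $3\alpha$ of the labeled points $(x,y)$. Here $C$ is an absolute constant, and $A$ acts on at most $C\ln n$ directions. Conversely, this condition guarantees that $n^{O(\ln(1/\varepsilon))}$ projections reach error $3\alpha+\varepsilon$. The factor $3$ can be replaced by any number above $2$. The main difficulty is that the set of good directions need not be convex, or even connected. We handle this with a regularity result for arbitrary sets in Gauss space (Theorem \ref{regular}).

A large margin also allows the data to be projected on a random subspace of low dimension before a linear classifier is trained. In the second part, we show that the success of $n$ projections has the same consequence, with no increase in the error. Theorem \ref{span} implies that any set of Gaussian measure $1/n$ is likely to be met by the span of $O(\ln n)$ random vectors. Hence optimizing over linear combinations of $O(\ln n)$ projections gives the statistical guarantee of selecting among $n$ projections (Corollary \ref{erm}). In network terms, training the output weights reduces the required number of random features exponentially.

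Section \ref{examples} contains three examples. They show that the contraction cannot be omitted, that the factor $2$ cannot be lowered, and that the determinant, the margin and the dimension all have the right order.

\section*{Related works}
\textbf{Margin and random projection.} A margin $\theta$ survives a random projection to about $\theta^{-2}$ dimensions, and gives a random hyperplane a chance of classifying well \cite{AV,Blum}. The same calculation underlies the margin bounds of \cite{LS}. Margins measured in an ellipsoidal norm, with a log-determinant penalty, are used in \cite{CMP}. These works pass from a margin to a large set of good classifiers, and Theorem \ref{main}(b) adapts their argument. Our contribution is the opposite implication, for which we know of no earlier dimension-free result.\\
\textbf{Rashomon ratio.} The proportion of accurate models in a family is studied in \cite{SRP}. In \cite{CB2} it is estimated for affine classifiers on Gaussian mixtures and related to the number of projections. Theorem \ref{main} describes when this proportion is large for an arbitrary distribution.\\
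\textbf{Classification in a random subspace.} Durrant and Kab\'an \cite{DK,KD} bound the error of a linear classifier trained after a random projection. Their bounds either include a distortion term or assume a margin together with a bound on a Gaussian width. Cannings and Samworth \cite{CS} aggregate selected projections, and analyze them under a sufficient dimension reduction assumption. Corollary \ref{erm} assumes only that one direction in $n$ is accurate, and has no distortion term.\\
\textbf{Random subspaces meeting a set.} Gordon's theorem \cite{Gordon} gives a condition for a random subspace to miss a set. For convex cones, the transition from missing to meeting is sharp \cite{ALMT}. For general sets of measure $1/n$, Klartag and Regev \cite{KR} prove that a random subspace samples the set evenly, which requires its dimension to be a higher power of $\ln n$. Over finite fields, Rossman \cite{Rossman} proves a sharp threshold for monotone properties of subspaces. Our recursion (\ref{odds}) is a real counterpart of his shadow inequality.\\
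\textbf{Regularity of large sets.} Maximizing a penalized density in order to make a set pseudorandom is a known device in combinatorics \cite{GLMWZ,ALWZ}. We borrow it, with Gaussian measures in place of subcubes. Eldan \cite{Eldan} uses Gaussian tilts to decompose a measure into pieces of small covariance. Theorem \ref{regular} controls instead the distribution function of every one-dimensional projection.

\section{Preliminaries}
\subsection*{Notation}
We write $x\in\R^D$ for the extended feature vector and $y\in\{-1,1\}$ for its label. The constant monomial is absorbed by the threshold, so $D=\binom{d+k}{k}-1$ for data of dimension $d$. The distribution of $(x,y)$ is arbitrary. In particular, it may be the empirical distribution of a training set. The population error of a classifier $f$ is $R_{\text{popul}}(f)=P(f(x)\ne y)$.

The Euclidean norm is $\|\cdot\|$, and $\|z\|_S=\sqrt{z^TSz}$. We use $\preceq$ for the positive semidefinite order. For a symmetric matrix $M$, the matrix $\min(M,I)$ is obtained by replacing each eigenvalue above $1$ by $1$. The standard Gaussian measure is $\gamma$, the density of $\mathcal N(0,\tau^2)$ is $\varphi_\tau$, and the standard normal distribution function is $\Phi$. The letters $C,C'$ denote positive absolute constants, which may change from line to line.

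\subsection*{Description of the method}
Let $f_{g,t}(x)$ equal $1$ if $g\cdot x>t$ and $-1$ otherwise. The method draws $n$ independent directions $g$ and selects, among the classifiers $f_{\pm g,t}$, one with the smallest training error. The length of $g$ is irrelevant, so we draw $g$ from $\gamma$ rather than from the unit sphere. Define
\[
 R(g)=\inf_{t\in\R}\min\{R_{\text{popul}}(f_{g,t}),R_{\text{popul}}(f_{-g,t})\},
 \qquad \rho(\alpha)=\gamma\{g:R(g)<\alpha\}.
\]
The error is right-continuous in $t$, so rational thresholds suffice in the infimum. We call $\rho(\alpha)$ the Rashomon ratio. One of the $n$ directions has $R(g)<\alpha$ with probability $1-(1-\rho(\alpha))^n$. The number of projections needed to reach error $\alpha$ is thus of order $1/\rho(\alpha)$.

\subsection*{Margin after a contraction}
Let $K\ge1$. We say that the problem is \emph{$K$-separable up to $\beta$} if there are a point $c$, a unit vector $v$ and a symmetric matrix $0\prec A\preceq I$ with $\det A\ge e^{-K}$ such that
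\begin{align}\label{margin}
 y\,v\cdot A(x-c)>\frac{\|A(x-c)\|}{\sqrt K}
\end{align}
with probability at least $1-\beta$. Geometrically, the two classes lie mostly in the opposite halves of an elliptic double cone with apex $c$. For $A=I$ this is the usual angular margin condition.

\section{Margin properties}
In this section we show that $\ln(1/\rho)$ and the least admissible $K$ are of the same order, provided the error level is allowed to change as stated in Theorem \ref{main}. We begin with a statement that involves no data.

For a nondegenerate Gaussian measure $G=\mathcal N(w,S)$, let
\[
 \kappa(G)=\sup_{g\in\R^D}\ln\frac{dG}{d\gamma}(g).
\]
If $\kappa(G)$ is finite, then
\begin{align}\label{cost}
 S\preceq I\qquad\text{and}\qquad \|w\|^2+\ln\frac1{\det S}\le2\kappa(G).
\end{align}
The first claim holds because the quadratic function $\ln(dG/d\gamma)$ is bounded above. The second follows by evaluating it at $g=w$.

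The next theorem says that, for a suitable $G$ with small $\kappa(G)$, conditioning on a given set has almost no effect on any halfspace.

\begin{theorem}\label{regular}
Let $\Omega\subset\R^D$ be a Borel set with $\gamma(\Omega)=p>0$, and let $0<\varepsilon\le1$. There is a nondegenerate Gaussian measure $G$ with $\kappa(G)\le C\varepsilon^{-1}\ln(1/p)$ such that
\[
 |G(H\mid\Omega)-G(H)|\le\varepsilon\qquad\text{for every halfspace }H.
\]
\end{theorem}
\begin{proof}
Fix $0<\lambda\le1/4$. Let $G=\mathcal N(w,S)$ maximize $G(\Omega)e^{-\lambda\kappa(G)}$. This function of $(w,S)$ is upper semicontinuous and equals $p$ at $\gamma$. It is smaller than $p$ outside the set $\{\kappa\le\lambda^{-1}\ln(1/p)\}$, which is compact by (\ref{cost}). So the maximizer exists and belongs to that set.

Every nondegenerate Gaussian measure $G'$ satisfies $\kappa(G')\le\kappa(G)+\ln\sup(dG'/dG)$. Maximality therefore gives
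\begin{align}\label{spread}
 \frac{G'(\Omega)}{G(\Omega)}\le\Big(\sup\frac{dG'}{dG}\Big)^{\lambda}.
\end{align}

Fix $z\neq0$, draw $g$ from $G$, and put $X=(g-w)\cdot z/\|z\|_S$, a standard normal variable. Let $\nu$ be the law of $X$ given $g\in\Omega$, minus the law of $X$. This signed measure has total mass zero and no atoms. We need to bound
\[
 \Delta=\sup_{a\in\R}|\nu((a,\infty))|.
\]

We first bound smoothed versions of $\nu$ from above. Let $0<\tau\le1$ and $s=\sqrt{1+\tau^2}$, and let $Z$ be an independent standard normal variable. Given $X+\tau Z=\xi$, the law $G_\xi$ of $g$ is a nondegenerate Gaussian, and
\[
 \frac{dG_\xi}{dG}=\frac{\varphi_\tau(\xi-X)}{\varphi_s(\xi)}\le W(\xi):=\frac s\tau\,e^{\xi^2/(2s^2)}.
\]
By Bayes' formula and (\ref{spread}), the density of $X+\tau Z$ given $g\in\Omega$ is
\[
 \varphi_s(\xi)\,G_\xi(\Omega)/G(\Omega)\le\varphi_s(\xi)W(\xi)^\lambda .
\]
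Since $4\lambda\le1$, Bernoulli's inequality gives $W^\lambda-1\le4\lambda W^{1/4}$. Hence every bounded measurable $h\ge0$ satisfies
\begin{align}\label{onesided}
 \int h*\varphi_\tau\,d\nu\le\int h\,\varphi_s\,(W^\lambda-1)\,d\xi
 \le4\lambda\tau^{-1/4}\int h(\xi)\,e^{-3\xi^2/16}\,d\xi .
\end{align}

We now remove the smoothing. As in Esseen's smoothing lemma, the error will be bounded by a fraction of $\Delta$ itself, but we smooth less and less as we approach the jump. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $a\in\R$ set
\[
 h_0(\xi)=\psi(\xi-a),\qquad h_j(\xi)=\psi(2^j(\xi-a))-\psi(2^{j-1}(\xi-a))\quad(j\ge1).
\]
These functions take values in $[0,1]$ and sum to the indicator of $(a,\infty)$. For $j\ge1$, the support of $h_j$ has length at most $2^{1-j}$. Moreover $\int|h_j''|\le B2^j$ for an absolute constant $B\ge1$. Choose $\tau_j=4^{-j}/(4B)$. By (\ref{onesided}),
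\[
 \sum_{j\ge0}\int h_j*\varphi_{\tau_j}\,d\nu\le C\lambda\sum_{j\ge0}2^{j/2}2^{-j}\le C'\lambda .
\]
Integration by parts gives
\[
 \Big|\int(h_j-h_j*\varphi_{\tau_j})\,d\nu\Big|
 \le\Delta\int|h_j'-h_j'*\varphi_{\tau_j}|
 \le\Delta\,\tau_j\int|h_j''|\le2^{-j-2}\Delta .
\]
Summing over $j$, we obtain $\nu((a,\infty))\le C'\lambda+\Delta/2$. Replacing $z$ by $-z$ gives the same bound for $\nu((-\infty,a))=-\nu((a,\infty))$. Thus $\Delta\le2C'\lambda$ for every $z$, and it remains to choose $\lambda=\min\{1/4,\varepsilon/(2C')\}$.
\end{proof}

We apply this result to the set of accurate directions. The mean of $G$ will provide the separating direction, and its covariance will provide the contraction.

\begin{theorem}\label{main}
The following holds for every distribution of $(x,y)$, in every dimension.
\begin{itemize}
\item[(a)] Let $n\ge2$ and $0<\delta\le1$. If $\rho(\alpha)\ge1/n$, then the problem is $K$-separable up to $(2+\delta)\alpha$ with $K\le C\delta^{-3}\ln n$. The contraction can be chosen with at most $K$ eigenvalues different from $1$.
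\item[(b)] If the problem is $K$-separable up to $\beta$, then $\rho(\beta+\varepsilon)\ge\varepsilon^{CK}$ for all $0<\varepsilon\le1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\Omega$ be the set of $g$ such that $R_{\text{popul}}(f_{g,t})<\alpha$ for some rational $t$. Let $t(g)$ be the first such $t$ in a fixed enumeration. Since $\{R<\alpha\}=\Omega\cup(-\Omega)$, we have $\gamma(\Omega)\ge1/(2n)$. Apply Theorem \ref{regular} with accuracy $\eta=\delta/12$ to obtain $G=\mathcal N(w,S)$. Put
\[
 K_0=\max\{1,2\kappa(G)\}\le C\delta^{-1}\ln n,\qquad K=41K_0/\eta^2 .
\]

\emph{Discarding a small part of the data.} Let $q(x,y)$ be the probability that $f_{g,t(g)}(x)\ne y$ when $g$ is drawn from $G(\cdot\mid\Omega)$. By Fubini's theorem, $E\,q(x,y)<\alpha$.

Consider points $x_+,x_-$ whose difference $z=x_+-x_-$ satisfies $w\cdot z\le\eta\|z\|_S$. Then $G(g\cdot z\le0)\ge\Phi(-\eta)\ge1/2-\eta$, and so
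\[
 G(g\cdot z\le0\mid\Omega)\ge\omega:=1/2-2\eta .
\]
If $g\cdot z\le0$, then $f_{g,t}$ misclassifies $(x_+,1)$ or $(x_-,-1)$, whatever the threshold. Hence every such pair satisfies
\begin{align}\label{cover}
 q(x_+,1)+q(x_-,-1)\ge\omega .
\end{align}
We round this fractional cover in the usual way. For $0<s<\omega$, let
\[
 B_+=\{x:q(x,1)<s\},\qquad B_-=\{x:q(x,-1)<\omega-s\}.
\]
Retain the positive points in $B_+$ and the negative points in $B_-$. If $s$ is uniformly distributed, a point $(x,y)$ is discarded with probability at most $q(x,y)/\omega$. We can therefore fix $s$ so that the discarded mass is strictly less than $\alpha/\omega\le(2+\delta)\alpha$. No retained pair satisfies (\ref{cover}), so
\begin{align}\label{pairs}
 w\cdot(x_+-x_-)>\eta\|x_+-x_-\|_S\qquad\text{for all }x_+\in B_+,\ x_-\in B_- .
\end{align}

If $B_-$ is empty, the negative class has mass less than $(2+\delta)\alpha$. Take $A=I$, any unit vector $v$, and $c=-rv$. Every positive point satisfies (\ref{margin}) for all large $r$, so a large enough $r$ proves the claim. The case of empty $B_+$ is symmetric. From now on both sets are nonempty, and in particular $w\ne0$.

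\emph{Choosing the apex.} Inequality (\ref{pairs}) holds in non-strict form on the closures of $B_+$ and $B_-$. It shows that the sublevel sets of $x\mapsto w\cdot x$ in $\overline{B_+}$ are compact, so this function has a minimizer $a_+\in\overline{B_+}$. Similarly, it has a maximizer $a_-\in\overline{B_-}$. Let $c=(a_++a_-)/2$. For $x\in B_+$,
\begin{align*}
 \eta\|x-c\|_S&\le\eta\|x-a_-\|_S+\tfrac{\eta}{2}\|a_+-a_-\|_S\\
 &\le w\cdot(x-a_-)+\tfrac12w\cdot(a_+-a_-)\\
 &=w\cdot(x-c)+2w\cdot(a_+-c)\le3w\cdot(x-c).
\end{align*}
The argument for $B_-$ is symmetric. So every retained point satisfies
\begin{align}\label{cone}
 \eta\|z\|_S\le3w\cdot z,\qquad\text{where } z=y(x-c).
\end{align}

\emph{Choosing the contraction.} By (\ref{cost}), we have $S\preceq I$, $\|w\|^2\le K_0$ and $\det S\ge e^{-K_0}$. Define
\[
 S_1=S+\frac{ww^T}{K_0},\qquad A=\min(2S_1,I)^{1/2},\qquad v=\frac{A^{-1}w}{\|A^{-1}w\|}.
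\]
If $s_i$ is the $i$-th eigenvalue of $S$, then the $i$-th eigenvalue of $A^2$ is at least $\min\{2s_i,1\}$. Hence $\det A\ge e^{-K_0/2}$, and at most $K_0/\ln2$ eigenvalues of $A$ differ from $1$.

Since $S_1\preceq2I$, we have $S_1/2\preceq A^2\preceq2S_1$. Together with $S_1\succeq ww^T/K_0$, this gives $\|A^{-1}w\|^2\le2w^TS_1^{-1}w\le2K_0$. For $z$ as in (\ref{cone}), it also gives
\[
 \|Az\|^2\le2\|z\|_S^2+2(w\cdot z)^2\le20(w\cdot z)^2/\eta^2 .
\]
Therefore
\[
 v\cdot Az=\frac{w\cdot z}{\|A^{-1}w\|}\ge\frac{\eta\|Az\|}{\sqrt{40K_0}},
\]
which implies (\ref{margin}) for every retained point with $x\ne c$.

By (\ref{pairs}), the point $c$ is retained with at most one label $y_0$. If it is, move the apex to $c-ry_0A^{-1}v$. Each retained point then satisfies (\ref{margin}) for all small $r>0$. The bound on the discarded mass was strict, so a small enough $r$ completes the proof of (a).

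(b) Let $u=\sqrt{2\ln(2/\varepsilon)}$. Let $G$ be the law of $g=A\xi$, where $\xi\sim\mathcal N(u\sqrt K\,v,\ I-\frac12vv^T)$. Since $\|A\xi\|\le\|\xi\|$, a change of variables gives
\[
 \kappa(G)\le\ln\frac{\sqrt2}{\det A}+\max_{s\in\R}\Big(\frac{s^2}2-(s-u\sqrt K)^2\Big)\le1+K+u^2K .
\]
Suppose that $(x,y)$ satisfies (\ref{margin}), and put $z=y(x-c)$. Then $g\cdot z$ is normal, with mean above $u\|Az\|$ and variance at most $\|Az\|^2$. So $f_{g,\,g\cdot c}$ misclassifies this point with probability at most $e^{-u^2/2}=\varepsilon/2$. By Markov's inequality, $G\{R<\beta+\varepsilon\}\ge1/2$. Consequently $\rho(\beta+\varepsilon)\ge e^{-\kappa(G)}/2\ge\varepsilon^{CK}$.
\end{proof}

\subsection{Effect of rescaling the features}
In high dimension, doubling half of the features amounts to drawing the directions from a distribution that is almost singular with respect to the original one. One might expect this to destroy a large Rashomon ratio. The characterization shows that its effect is bounded independently of the dimension.

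\begin{corollary}\label{rescale}
Let $T$ be an invertible matrix with $\|T\|\,\|T^{-1}\|\le\Lambda$, and let $\rho_T$ be the Rashomon ratio of $(Tx,y)$. If $\rho(\alpha)\ge1/n$, where $n\ge2$ and $\alpha\le1/2$, then
\[
 \rho_T(4\alpha)\ge n^{-C\Lambda^2\ln(1/\alpha)} .
\]
\end{corollary}
\begin{proof}
Take $A,v,c$ and $K\le C\ln n$ from Theorem \ref{main}(a) with $\delta=1$. Multiplying $T$ by a scalar, we may assume that the singular values of $T^{-1}$ lie in $[1,\Lambda]$. Let $M=(T^{-T}A^2T^{-1})^{1/2}$ and $A'=\min(M,I)$. Each eigenvalue of $M$ is at least the corresponding eigenvalue of $A$, and at most $\Lambda$. Thus $\det A'\ge\det A$, and
\[
 \|A'Tz\|\le\|MTz\|=\|Az\|\le\Lambda\|A'Tz\|\qquad\text{for all }z.
\]
It follows that $v\cdot Az=v'\cdot A'Tz$ for a vector $v'$ with $\|v'\|\le\Lambda$. So $(Tx,y)$ is $\Lambda^2K$-separable up to $3\alpha$, with apex $Tc$. Apply Theorem \ref{main}(b) with $\varepsilon=\alpha$.
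\end{proof}

\section{Compression properties}
In this section we compare using $n$ projections one at a time with using $m$ projections together. An affine classifier of $(g_1\cdot x,\dots,g_m\cdot x)$ is a threshold on a direction in the span of $g_1,\dots,g_m$. The question is thus whether this span meets the set of accurate directions. Passing through Theorem \ref{main} would at least double the error. The following theorem avoids this loss.

\begin{theorem}\label{span}
Let $\Omega\subset\R^D$ be a Borel set, and let $\mu_m$ be the probability that the span of $m$ independent standard Gaussian vectors meets $\Omega$. Let $r\ge1$ and $L\ge1$. If $\mu_r\ge e^{-L}$, then
\[
 \mu_m\ge1-e^{-L}\qquad\text{whenever }\sqrt m\ge\sqrt r+C\sqrt L .
\]
In particular, if $\gamma(\Omega)\ge e^{-L}$, then $\mu_m\ge1-e^{-L}$ for all $m\ge C'L$.
\end{theorem}
\begin{proof}
We use the Gaussian isoperimetric inequality \cite{Borell,ST} in its coarea form (see \cite{Ledoux}). Let $\mathcal U=\varphi_1\circ\Phi^{-1}$. In any dimension, if a function $h$ of a standard Gaussian vector takes values in $[0,1]$ and has a square-integrable weak gradient, then
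\begin{align}\label{iso}
 E\|\nabla h\|\ge\int_0^1\mathcal U\big(P(h>t)\big)\,dt .
\end{align}
The function $\mathcal U$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. It satisfies $\mathcal U(\mu)\sim\mu\sqrt{2\ln(1/\mu)}$ as $\mu\to0$. So for some absolute constant $c_0\in(0,1]$,
\begin{align}\label{profile}
 \mathcal U(\mu)\ge c_0\,\mu(1-\mu)\sqrt{1+\Big|\ln\frac{\mu}{1-\mu}\Big|}\qquad(0<\mu<1).
\end{align}

\emph{Averaging over two vectors.} Fix $j\ge1$, and let $g_1,\dots,g_j,g',g''$ be independent standard Gaussian vectors. Let $F$ be the indicator that their span meets $\Omega$. This event is a projection of a Borel set, so it is Lebesgue measurable. Put
\[
 u(g_1,\dots,g_j)=E(F\mid g_1,\dots,g_j).
\]
We claim that $u$ has a weak gradient, and that
\begin{align}\label{energy}
 Eu^2+\frac1j\,E\|\nabla u\|^2\le\mu_{j+2}.
\end{align}

For a square-integrable function $h(g_1,\dots,g_j)$, write $h=\sum_\ell h_\ell$, where $h_\ell$ is the component of Hermite degree $\ell$ in the variable $g_1$. For a unit vector $\theta\in\R^3$, let $g_\theta=\theta_1g_1+\theta_2g'+\theta_3g''$. Define
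\[
 \bar h=\int h(g_\theta,g_2,\dots,g_j)\,d\theta ,
\]
where $d\theta$ is the uniform probability measure on the sphere.

Mixing $g_1,g',g''$ by an orthogonal $3\times3$ matrix changes neither their joint law nor their span. Hence $E(F\bar h)=E(uh)$. Next, $g_\theta$ and $g_{\theta'}$ are standard Gaussian vectors with correlation $\theta\cdot\theta'$. For independent uniform $\theta,\theta'$, this inner product is uniform on $[-1,1]$. Mehler's formula therefore gives
\[
 E\bar h^2=\sum_\ell Eh_\ell^2\iint(\theta\cdot\theta')^\ell\,d\theta\,d\theta'\le\sum_\ell\frac{Eh_\ell^2}{\ell+1}.
\]
Take $h=\sum_{\ell\le J}(\ell+1)u_\ell$, and put $\Sigma=\sum_{\ell\le J}(\ell+1)Eu_\ell^2$. By the Cauchy--Schwarz inequality,
\[
 \Sigma=E(uh)=E(F\bar h)\le\sqrt{\mu_{j+2}\,\Sigma}.
\]
Letting $J\to\infty$, we get $Eu^2+\sum_\ell\ell\,Eu_\ell^2\le\mu_{j+2}$. The last sum equals $E\|\nabla_{g_1}u\|^2$. Since $u$ is symmetric in its $j$ arguments, (\ref{energy}) follows.

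\emph{The gain from two vectors.} Let $V$ be the event that the span of $g_1,\dots,g_j$ already meets $\Omega$, so that $P(V)=\mu_j$. On $V$ we have $u=1$, and hence $\nabla u=0$ almost everywhere on $V$. By (\ref{energy}),
\[
 E\|\nabla(u^2)\|=E\big(2u\|\nabla u\|\,1_{V^c}\big)
 \le\sqrt j\,E\Big(\big(u^2+\tfrac1j\|\nabla u\|^2\big)1_{V^c}\Big)
 \le\sqrt j\,(\mu_{j+2}-\mu_j).
\]
Assume that $0<\mu_j\le\mu_{j+2}<1$. For $0<t<1$, the probabilities $P(u^2>t)$ lie in $[\mu_j,1]$, and their integral is $Eu^2\le\mu_{j+2}$. On that interval, concavity gives $\mathcal U(\mu)\ge\mathcal U(\mu_j)(1-\mu)/(1-\mu_j)$. Applying (\ref{iso}) to $u^2$, we obtain
\[
 \sqrt j\,(\mu_{j+2}-\mu_j)\ge\mathcal U(\mu_j)\,\frac{1-\mu_{j+2}}{1-\mu_j}.
\]
In terms of the log-odds $t_j=\ln(\mu_j/(1-\mu_j))$, this inequality and (\ref{profile}) give
\begin{align}\label{odds}
 t_{j+2}-t_j=\ln\Big(1+\frac{\mu_{j+2}-\mu_j}{\mu_j(1-\mu_{j+2})}\Big)
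 \ge\ln\Big(1+c_0\sqrt{\frac{1+|t_j|}{j}}\Big).
\end{align}

\emph{Iteration.} Suppose that $\mu_m<1-e^{-L}$, and let $r'=r+\lceil L\rceil$. For $r'\le j\le m$ we have $|t_j|\le L$, and hence $1+|t_j|\le j$. If also $j+2\le m$, then (\ref{odds}) gives
\[
 t_{j+2}-t_j\ge b_j:=\frac{c_0}2\sqrt{\frac{1+|t_j|}{j}},\qquad\text{with } b_j\le1 .
\]
On $[t_j,t_j+b_j]$ we have $1+|t|\le2(1+|t_j|)$. Therefore
\[
 \int_{t_j}^{t_{j+2}}\frac{dt}{\sqrt{1+|t|}}\ge\frac{c_0}{2\sqrt{2j}}\ge\frac{c_0}3\big(\sqrt{j+2}-\sqrt j\big).
\]
Sum over $j=r',r'+2,\dots$ with $j+2\le m$. The integral over $[-L,L]$ is at most $4\sqrt L$, so
\[
 \sqrt{m-1}\le\sqrt{r'}+12\sqrt L/c_0 .
\]
This also holds when the sum is empty. It implies $\sqrt m<\sqrt r+(3+12/c_0)\sqrt L$, which proves the first assertion. The second is the case $r=1$, because $\mu_1\ge\gamma(\Omega)$.
\end{proof}

With $L$ fixed, the theorem shows that once $\mu_r$ reaches $0.01$, another $O(\sqrt r)$ vectors raise the probability to $0.99$. So the phase transition known for convex cones \cite{ALMT} occurs for every set. Since $\Omega$ is arbitrary, the comparison between $n$ lines and $O(\ln n)$ dimensions also holds for any other criterion used to rank directions, such as a clustering score.

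\subsection{Comparison with linear classification in a random subspace}
By \cite{CB}, if one of the $n$ directions has error below $\alpha$, then the selected classifier has expected error at most $\alpha+O(\sqrt{\ln(n)/N})$. A guarantee of the same order is available from exponentially fewer projections.

\begin{corollary}\label{erm}
Suppose that $\rho(\alpha)\ge1/n$, and let $0<\delta\le1/2$. Project the data on $m=\lceil C\ln(n/\delta)\rceil$ independent random directions. Let $\hat f$ be an affine classifier of the projected data with the smallest error on $N$ independent training samples. Then, with probability at least $1-\delta$,
\[
 R_{\text{popul}}(\hat f)\le\alpha+C'\sqrt{\frac{\ln(n/\delta)}N}.
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{span} to $\Omega=\{R<\alpha\}$ with $L=\ln(2n/\delta)$. With probability at least $1-\delta/2$, some affine classifier of the projected data has population error below $\alpha$.

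Given the directions, these classifiers form a class of VC dimension at most $m+1$. By the chaining form of the VC inequality and the bounded differences inequality \cite{Lugosi}, its generalization gap is at most $C\sqrt{(m+1+\ln(2/\delta))/N}$ with probability at least $1-\delta/2$. On both events, the error of $\hat f$ is at most $\alpha$ plus twice this gap.
\end{proof}

Theorem \ref{span} can also be applied to a training set. If one direction in $n$ separates it, then with high probability a linear program in $O(\ln n)$ variables finds a separating direction, and the search through $n$ candidates is unnecessary.

\section{Sharpness of the bounds for three families of distributions}\label{examples}
In all three examples $k=1$, the two labels are equally likely, and $e_i$ denotes a standard basis vector.

\subsubsection*{Two parallel segments}
This example shows that the contraction is needed. Let $x=(U,y/n)\in\R^2$, where $U$ is uniform on $[-1,1]$ and independent of $y$. A direction separates the classes when the absolute value of its slope exceeds $n$. So for all $\alpha>0$,
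\[
 \rho(\alpha)\ge\frac2\pi\arctan\frac1n\ge\frac1{2n}.
\]
Suppose that $y\,v\cdot A(x-c)>\theta\|A(x-c)\|$ with probability at least $9/10$, where $\theta>0$ and $0\prec A\preceq I$. Then there is a value of $U$ with $|U-c_1|\ge1/2$ for which both labels satisfy this inequality. Adding the two inequalities and using $\|Az\|\ge(\det A)\|z\|$ gives
\[
 \theta\det A<2/n .
\]
Without a contraction the margin is therefore $O(1/n)$. A margin of order $1/\sqrt{\ln n}$ requires $\det A\le n^{-1+o(1)}$.

\subsubsection*{A mixture of two Gaussians}
This example determines the orders of the margin and of the dimension. Given $y$, let $x=ybe_1+\zeta$, where $\zeta\sim\mathcal N(0,I/D)$ and $0<b\le1$. Then
\[
 R(g)=\Phi\big(-b\sqrt D\,|g\cdot e_1|/\|g\|\big).
\]
Let $\alpha=\Phi(-bs)$ with $s>0$, and let $\Omega=\{R<\alpha\}$. As $D\to\infty$,
\begin{align}\label{limits}
 \rho(\alpha)\to P(\chi_1^2>s^2),\qquad\mu_m\to P(\chi_m^2>s^2).
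\end{align}
For large $n$, choose $s$ so that the first limit is $2/n$, and put $b=2/s$. Then $\alpha=\Phi(-2)<0.03$ and $s^2=(2+o(1))\ln n$. The second limit shows that the span needs dimension at least $(2-o(1))\ln n$ to meet $\Omega$ with probability $1/2$. We do not know whether $(2+o(1))\ln n$ dimensions always suffice.

Now fix any positive lower bound on $\det A$ and let $D\to\infty$. Since $\tr(I-A^2)\le2\ln(1/\det A)$, we have $\|A\zeta\|\to1$ and $v\cdot A\zeta\to0$ in probability, uniformly in $A$ and $v$. Shifting a centered Gaussian vector cannot increase its probability of lying in a centered ball (Anderson's inequality). So $\|A(x-c)\|\ge1-o(1)$ with probability $1-o(1)$, uniformly in $c$. Almost all points of a class with $y\,v\cdot Ac\ge0$ therefore have margin at most $b+o(1)$, and $b=O(1/\sqrt{\ln n})$. The margin in Theorem \ref{main}(a) thus has the right order.

Finally, for any fixed $b$ the problem is $K$-separable up to $o(1)$ with $K=3/b^2$, $A=I$ and $c=0$. For $\varepsilon\le1/4$, the limit of $\rho(\varepsilon)$ in (\ref{limits}) is at most $\exp(-\Phi^{-1}(\varepsilon)^2/(2b^2))\le\varepsilon^{K/C}$. So the factor $\ln(1/\varepsilon)$ that separates the two parts of Theorem \ref{main} cannot be removed from part (b).

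\subsubsection*{Separable data with noisy outliers}
This example shows that the factor $2$ is optimal. Fix $K\ge1$ and $0<a\le1/6$. With probability $1-2a$, let $x=ye_0$. With probability $2a$, let $x=8Ke_j$, where $j$ is uniform on $\{1,\dots,M\}$ and independent of $y$. Almost every direction has error $a$ with threshold zero and the proper orientation. So $\rho(\alpha)=1$ for every $\alpha>a$.

Consider any $A,v,c$ as in the definition of $K$-separability. If $(e_0,1)$ or $(-e_0,-1)$ violates (\ref{margin}), then the violating mass is at least $1/2-a\ge2a$. Otherwise, adding their two inequalities gives $\|Ac\|\le\sqrt K$. We also have
\[
 \sum_j(1-\|Ae_j\|^2)\le2K,\qquad\sum_j(v\cdot Ae_j)^2\le1 .
\]
So all but at most $19K$ indices satisfy $\|Ae_j\|\ge1/2$ and $|v\cdot Ae_j|\le1/(4\sqrt K)$. For such an index and $x=8Ke_j$,
\[
 |v\cdot A(x-c)|\le3\sqrt K\le4\sqrt K-1\le\|A(x-c)\|/\sqrt K .
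\]
Thus (\ref{margin}) fails at $x$ for both labels, and the violating mass is at least $2a(1-19K/M)$. Letting $M\to\infty$ and $\alpha\downarrow a$ shows that Theorem \ref{main}(a) fails for any factor below $2$, however $K$ is chosen as a function of $n$.

\end{document}
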